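# On Two Sharp Thresholds for Viscosity Algorithms with Power Parameters in Hierarchical Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-step algorithm and the Maingé–Moudafi algorithm in a Hilbert space, with parameters $\alpha_n=n^{-\xi}$, $\beta_n=n^{-\gamma}$, $0<\gamma<\xi<1$. Suppose that the solutions of the corresponding regularized problems converge strongly. We prove that the iterates converge to the same point for all such data if and only if $2\xi\le1+\gamma$, and that their Cesàro means do so if and only if $3\xi\le 2+\gamma$. Above the second threshold, the iterates can converge to a different solution. The counterexamples are convex bilevel minimization problems on a compact subset of $\mathbb R^3$.

## 1. Introduction and Preliminary Results

A viscosity algorithm takes one step toward the solution of a well-posed problem and then changes the problem. If the solutions of these problems converge, one expects the algorithm to follow them. We will see that this can fail, and we determine exactly the power parameters for which it does.

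Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T,S:C\to C$ be nonexpansive, with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction with coefficient $\rho<1$. We write $\Omega$ for the solution set of the problem

$$x^*\in \mathrm{Fix}(T),\qquad \langle (I-S)x^*,x-x^*\rangle\ge0\quad\forall x\in \mathrm{Fix}(T).\tag{1.1}$$

Two methods for (1.1) have the form

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_{\beta_n}x_n.\tag{1.2}$$

Maingé and Moudafi [1] take

$$W_\beta=\beta S+(1-\beta)T,\tag{1.3}$$

while the two-step algorithm of Cianciaruso, Marino, Muglia, and Yao [2] corresponds to

$$W_\beta=T\big(\beta S+(1-\beta)I\big).\tag{1.4}$$

In either case, for $\alpha,\beta\in(0,1)$, the regularized problem

$$z=\alpha f(z)+(1-\alpha)W_\beta z\tag{1.5}$$

has a unique solution $z_{\alpha,\beta}$. We put $z_n=z_{\alpha_n,\beta_n}$.

The results of [2] are organized by $\tau=\lim\beta_n/\alpha_n$, under regularity conditions on the parameters. For finite $\tau$, the iterates converge to a point determined by $\tau$ and the data. For $\tau=\infty$, the weak cluster points of bounded iterates lie in $\Omega$ [2, Proposition 2.6]. The model parameters for this last case are

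$$\alpha_n=n^{-\xi},\qquad\beta_n=n^{-\gamma},\qquad 0<\gamma<\xi<1,\quad n\ge2.\tag{1.6}$$

They satisfy all the parameter hypotheses of that proposition when $\xi+\gamma\le1$.

For (1.3), convergence to the fixed point of $P_\Omega f$ is known under error bounds for $T$ and conditions linking them to the parameters; see [1, 3] and, for rates, [4]. The net $(z_{\alpha,\beta})$ was studied in [5, 6]. It need not converge as $(\alpha,\beta)\to(0,0)$ [7].

We ask what happens to $(x_n)$ when $(z_n)$ does converge. The classical argument of iterative regularization, which goes back to Bakushinskii and Polyak [8], uses the estimate

$$\|z_{n+1}-z_n\|=O\big((|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)/\alpha_n\big)$$

and requires the right side to be $o(\alpha_n)$. For (1.6), this gives $\|x_n-z_n\|\to0$ when $2\xi<1+\gamma$, and we do not claim that case as new. We settle all the remaining exponents. For both algorithms, if (1.6) holds and $z_n\to z$ strongly, the answer is as follows.

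| Exponents | Always true | Possible in $\mathbb R^3$ |
|---|---|---|
| $2\xi\le1+\gamma$ | $x_n\to z$ | |
| $2\xi>1+\gamma$ and $3\xi\le2+\gamma$ | $N^{-1}\sum_{n\le N}\lVert x_n-z\rVert^2\to0$ | $(x_n)$ diverges |
| $3\xi>2+\gamma$ | | $x_n\to x\ne z$ |

Each of the three regions contains exponents with $\xi+\gamma\le1$.

The closest earlier counterexamples that we know concern one-parameter Tikhonov regularization. Cominetti, Peypouquet, and Sorin [9] obtain a nonconvergent trajectory from a rotational operator and a parameter of unbounded variation. Bolte and Pauwels [10], following Torralba, construct a regularization path of infinite length. In our examples the parameters are monotone powers, $T$ is a proximal mapping, and $z_{\alpha,\beta}$ converges as $\beta\to0$ uniformly in $\alpha$. We make the algorithm imitate alternating projections onto nearly parallel lines. The idea of moving a point far by many short projections is familiar from Hundal's example [11].

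We use the following standard facts; for the first three, see [12].

**Lemma 1.1.** *Put $A=I-S$ and $F=I-f$. For $x,y\in C$,*

$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle,\qquad \langle Fx-Fy,x-y\rangle\ge(1-\rho)\|x-y\|^2.$$

*The first inequality also holds for $I-T$.*

**Lemma 1.2.** *The set $\mathrm{Fix}(T)$ is closed and convex. If $v_n\in C$, $v_n\rightharpoonup v$, and $v_n-Tv_n\to0$, then $v\in\mathrm{Fix}(T)$.*

**Lemma 1.3.** *Let $g:C\to\mathbb R$ be convex and continuous. The mapping*

$$\mathrm{prox}_g(y)=\operatorname*{argmin}_{x\in C}\big\{g(x)+\tfrac12\|x-y\|^2\big\}$$

*is firmly nonexpansive. A point $x\in C$ equals $\mathrm{prox}_g(y)$ if and only if $g(x')\ge g(x)+\langle y-x,x'-x\rangle$ for all $x'\in C$.*

**Lemma 1.4** (see [13]). *Suppose that $r_n\ge0$, $a_n\in(0,1)$, $\sum a_n=\infty$, and $r_{n+1}\le(1-a_n)r_n+o(a_n)$. Then $r_n\to0$.*

## 2. Convergence below the Thresholds

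From now on (1.6) is assumed. Every statement applies to both (1.3) and (1.4), with an arbitrary starting point $x_2\in C$. We will refer to these hypotheses on the data:

(A1) $(z_n)$ is bounded;

(A2$_\nu$) on each bounded subset of $C$, $\mathrm{dist}(x,\mathrm{Fix}(T))\le K\|x-Tx\|^\nu$ for some constant $K$, where $0<\nu\le1$;

(A3) $I-S=\nabla U$ on $C$ for a differentiable convex function $U:H\to\mathbb R$.

The letter $K$ denotes a constant that may change from line to line, and $\asymp$ means comparability up to positive constants. For any sequence, we write $\Delta v_n=v_{n+1}-v_n$ and $\bar v_n=(v_n+v_{n+1})/2$.

Put $\theta_n=1-\beta_n$ for (1.3) and $\theta_n=1$ for (1.4), and define

$$\lambda_n=\frac{\alpha_n}{(1-\alpha_n)\theta_n},\qquad \mu_n=\frac{\beta_n}{\theta_n},\qquad A_n=Az_n,\qquad F_n=Fz_n.$$

The sequence $(\mu_n)$ is strictly decreasing, and

$$\lambda_n\sim n^{-\xi},\quad\Delta\lambda_n=O(n^{-1-\xi}),\quad\mu_n\sim n^{-\gamma},\quad-\Delta\mu_n\sim\gamma n^{-1-\gamma}.\tag{2.1}$$

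For (1.3) and (1.4), respectively, equation (1.5) reads

$$Tz_n=z_n+\lambda_nF_n+\mu_nA_n,\qquad T(z_n-\mu_nA_n)=z_n+\lambda_nF_n.\tag{2.2}$$

We use the monotonicity of $I-T$ in the first case and expand the squared nonexpansiveness inequality in the second. In both cases we obtain

$$2\langle\Delta z_n,\Delta(\lambda_nF_n)+\Delta(\mu_nA_n)\rangle\le\|\Delta(\mu_nA_n)\|^2,\tag{2.3}$$

$$2\langle z_n-x,\lambda_nF_n+\mu_nA_n\rangle\le\mu_n^2\|A_n\|^2\qquad\forall x\in\mathrm{Fix}(T).\tag{2.4}$$

**Proposition 2.1.** *Assume (A1). Then every weak cluster point of $(z_n)$ lies in $\Omega$, so $\Omega\neq\emptyset$. Moreover, $\langle A_n,z_n-z\rangle\to0$ for every $z\in\Omega$.*

*Proof.* By (2.2), $\|z_n-Tz_n\|\le\lambda_n\|F_n\|+\mu_n\|A_n\|=O(n^{-\gamma})$. Hence every weak cluster point $v$ lies in $\mathrm{Fix}(T)$. For fixed $x\in\mathrm{Fix}(T)$, monotonicity and (2.4) give

$$\langle Ax,z_n-x\rangle\le\langle A_n,z_n-x\rangle\le K(n^{\gamma-\xi}+n^{-\gamma}).\tag{2.5}$$

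Thus $\langle Ax,v-x\rangle\le0$. Replacing $x$ by $v+t(x-v)$, dividing by $t$, and letting $t\downarrow0$, we get $v\in\Omega$.

If $z\in\Omega$, then $\liminf\langle Az,z_n-z\rangle\ge0$, because the weak cluster points lie in $\mathrm{Fix}(T)$. The last assertion now follows from (2.5) with $x=z$. □

The next estimate replaces the classical bound on $\|\Delta z_n\|$. Its advantage is that the main term telescopes.

**Proposition 2.2.** *Assume (A1), fix $z\in\Omega$, and put $\varphi_n=\langle A_n,z_n-z\rangle$. There are $K_0>0$ and a bounded sequence $\varepsilon_n\ge0$ such that, for large $n$,*

$$\|\Delta z_n\|^2\le K_0\,n^{\xi-\gamma-1}\Big(\Delta\varphi_n+\frac{\varepsilon_n}n\Big).\tag{2.6}$$

*If $z_n\to z$, then $\varepsilon_n\to0$.*

*Proof.* In (2.3), substitute $\Delta(\mu_nA_n)=\bar\mu_n\Delta A_n+(\Delta\mu_n)\bar A_n$ and the analogous identity for $\lambda_nF_n$. Lemma 1.1 gives

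$$\begin{aligned}&(1-\rho)\bar\lambda_n\|\Delta z_n\|^2+\bar\mu_n(1-2\bar\mu_n)\langle\Delta A_n,\Delta z_n\rangle\\&\qquad\le|\Delta\mu_n|\langle\bar A_n,\Delta z_n\rangle+K|\Delta\lambda_n|\,\|\Delta z_n\|+K|\Delta\mu_n|^2.\end{aligned}$$

The middle term on the right is at most $\frac{1-\rho}2\bar\lambda_n\|\Delta z_n\|^2+K|\Delta\lambda_n|^2/\bar\lambda_n$. Divide by $|\Delta\mu_n|$ and use (2.1). For some $c>0$ and all large $n$,

$$c\,n^{1+\gamma-\xi}\|\Delta z_n\|^2+c\,n\langle\Delta A_n,\Delta z_n\rangle\le\langle\bar A_n,\Delta z_n\rangle+K\frac{n^{\gamma-\xi}+n^{-\gamma}}n.\tag{2.7}$$

By Young's inequality and Lemma 1.1,

$$\langle\bar A_n,\Delta z_n\rangle=\Delta\varphi_n-\langle\Delta A_n,\bar z_n-z\rangle\le\Delta\varphi_n+c\,n\langle\Delta A_n,\Delta z_n\rangle+\frac{\|\bar z_n-z\|^2}{2cn}.$$

Substitution in (2.7) proves (2.6), with $K_0=1/c$ and $\varepsilon_n=\|\bar z_n-z\|^2/(2c)+K(n^{\gamma-\xi}+n^{-\gamma})$. □

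**Proposition 2.3.** *Suppose that (2.6) holds for large $n$ with some real $\varphi_n$ and some $\varepsilon_n\ge0$ satisfying*

$$n^{3\xi-\gamma-2}(|\varphi_n|+\varepsilon_n)\to0.\tag{2.8}$$

*Then*

$$\frac1N\sum_{n=2}^N\|x_n-z_n\|^2\to0.\tag{2.9}$$

*If also $n^{2\xi-\gamma-1}\varphi_n\to0$, then $\|x_n-z_n\|\to0$.*

*Proof.* Put $e_n=\|x_n-z_n\|$ and $a_n=(1-\rho)\alpha_n$. Since $W_{\beta_n}$ is nonexpansive, $e_{n+1}\le(1-a_n)e_n+\|\Delta z_n\|$. By convexity of the square,

$$e_{n+1}^2\le(1-a_n)e_n^2+\|\Delta z_n\|^2/a_n.$$

Let $\ell_n=K_0(1-\rho)^{-1}n^{2\xi-\gamma-1}$ and $E_n=e_n^2-\ell_n\varphi_n$. Using (2.6), then $\Delta\ell_n=O(\ell_n/n)$ and (2.8), we obtain

$$E_{n+1}\le E_n-a_ne_n^2-(\Delta\ell_n)\varphi_{n+1}+\frac{\ell_n\varepsilon_n}n=E_n-a_ne_n^2+o(a_n).\tag{2.10}$$

We have $0\le a_n^{-1}-a_{n-1}^{-1}=O(n^{\xi-1})$. So (2.8) gives $E_n(a_n^{-1}-a_{n-1}^{-1})\le e_n^2/2+o(1)$. Dividing (2.10) by $a_n$, we find

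$$\frac{E_{n+1}}{a_n}\le\frac{E_n}{a_{n-1}}-\frac{e_n^2}2+o(1).$$

Also, $-E_{N+1}/a_N\le\ell_{N+1}|\varphi_{N+1}|/a_N=o(N)$ by (2.8). Summation proves (2.9).

Under the additional assumption, $e_n^2=E_n+o(1)$. Then (2.10) becomes $E_{n+1}\le(1-a_n)E_n+o(a_n)$. Lemma 1.4, applied to $\max\{E_n,0\}$, gives $e_n\to0$. □

**Theorem 2.4.** *Assume (A1).*

(1) *If $2\xi\le1+\gamma$, then $\|x_n-z_n\|\to0$.*

(2) *If $3\xi<2+\gamma$, or if $3\xi=2+\gamma$ and $(z_n)$ converges strongly, then (2.9) holds.*

*Proof.* In Proposition 2.2, $(\varepsilon_n)$ is bounded, and $\varphi_n\to0$ by Proposition 2.1. If $(z_n)$ converges, we take $z$ to be its limit, so that $\varepsilon_n\to0$. This verifies (2.8) in both cases of (2).

In (1), we have $3\xi<2+\gamma$ because $\xi<1$, and also $n^{2\xi-\gamma-1}\varphi_n\to0$. Proposition 2.3 gives both assertions. □

When $I-S$ is a gradient, an error bound moves both thresholds.

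**Theorem 2.5.** *Assume (A1), (A2$_\nu$), and (A3).*

(1) *If $2\xi<1+(1+\nu)\gamma$, then $\|x_n-z_n\|\to0$.*

(2) *If $3\xi<2+(1+\nu)\gamma$, then (2.9) holds.*

*Proof.* Fix $z\in\Omega$, and this time put $\varphi_n=U(z_n)-U(z)$. By convexity,

$$\langle\bar A_n,\Delta z_n\rangle\le\Delta\varphi_n+\tfrac12\langle\Delta A_n,\Delta z_n\rangle.$$

Thus (2.7) gives (2.6) with $\varepsilon_n=K(n^{\gamma-\xi}+n^{-\gamma})$. Since $z\in\Omega$,

$$-\|Az\|\,\mathrm{dist}(z_n,\mathrm{Fix}(T))\le\langle Az,z_n-z\rangle\le\varphi_n\le\langle A_n,z_n-z\rangle.$$

By (A2$_\nu$) and (2.5), it follows that $|\varphi_n|+\varepsilon_n=O(n^{\gamma-\xi}+n^{-\nu\gamma})$. Hence

$$n^{3\xi-\gamma-2}(|\varphi_n|+\varepsilon_n)=O\big(n^{2\xi-2}+n^{3\xi-2-(1+\nu)\gamma}\big),$$

$$n^{2\xi-\gamma-1}\varphi_n=O\big(n^{\xi-1}+n^{2\xi-1-(1+\nu)\gamma}\big).$$

The condition in (1) implies that in (2), so Proposition 2.3 completes the proof. □

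## 3. Failure above the Thresholds

Let $\mathbb D$ be the closed unit disc in $\mathbb R^2$ and let $u_0=(1,0)$. In this section,

$$C=\mathbb D\times[0,2],\qquad f\equiv u:=(u_0,0),\qquad S(p,t)=(p,\min\{t+1,2\}).\tag{3.1}$$

Then (A1) holds, and (A3) holds with $U(p,t)=\int_0^t\max\{-1,s-2\}\,ds$.

The mapping $T$ will pull $p$ toward a line through the origin, selected by the height $t$. The lines pass closer and closer to $u_0$. Each regularized problem sees at most one line, so its solution is near $u$. The algorithm sees many lines in succession and is carried toward their common point.

The construction depends on the following data, indexed by $j\ge1$:

- *cells* $I_j=[c_j-7h_j,c_j]\subset(0,1]$, where $c_{j+1}\le c_j-7h_j$, $c_j\to0$, and $h_j>0$ is nonincreasing;
- weights $k_j>0$ with $\sum_jk_j/h_j<\infty$;
- angles $\sigma_j\in(0,1/2]$ with $\sigma_j\to0$.

Let $L_j\subset\mathbb R^2$ be the line through $0$ at angle $(-1)^j\sigma_j$ to $u_0$. Write $P_j$ for the projection onto $L_j$ and $d_j(p)=|p-P_jp|$.

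Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[2,5]$ and vanishes outside $(1,6)$. Put $M=\max|\chi''|$. For $p\in\mathbb D$ and $b\ge0$, define

$$\kappa_j(b)=k_j\,\chi\Big(\frac{c_j-b}{h_j}\Big),\qquad\Phi(p,b)=\sum_j\kappa_j(b)d_j(p),$$

$$G(b)=b+M\sum_j\frac{k_j}{h_j^2}\,\big|I_j\cap[0,b]\big|,\qquad\psi(p,b)=G(b)-\sum_j\kappa_j'(b)d_j(p),$$

where $|I_j\cap[0,b]|$ denotes length. These functions are continuous, including at $b=0$, because $\sum k_j/h_j<\infty$. Since $d_j\le1$ on $\mathbb D$ and $|\kappa_j''|\le Mk_j/h_j^2$,

$$b\mapsto\psi(p,b)-b\ \text{ is nondecreasing},\qquad b\le\psi(p,b)\le2G(b).\tag{3.2}$$

Finally, define on $C$

$$g(p,t)=\max_{b\ge0}\Big\{bt-\int_0^bG(a)\,da+\Phi(p,b)\Big\},\qquad T=\mathrm{prox}_g.\tag{3.3}$$

The derivative in $b$ of the expression in braces is $t-\psi(p,b)$. So the maximum is attained at the unique $b\in[0,2]$ with $\psi(p,b)=t$, and $g$ is continuous. It is convex, being a maximum of convex functions of $(p,t)$. Thus $T$ is firmly nonexpansive, and (1.1) is the problem of minimizing $U$ over $\operatorname{argmin}_Cg$.

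Let $R_b$ be the proximal mapping of $\Phi(\cdot,b)$. If $b\in I_j$, it moves $p$ toward $P_jp$ by the distance $\min\{\kappa_j(b),d_j(p)\}$. If $b$ lies in no cell, it is the identity. In particular, $|R_bp|\le|p|$, and $R_bp$ is continuous in $b$.

**Proposition 3.1.** *For every $(p,s)\in C$ there is a unique $b\in[0,s]$ such that*

$$T(p,s)=(R_bp,s-b),\qquad s=b+\psi(R_bp,b)\le3G(b).\tag{3.4}$$

*Moreover, $\Omega=\mathrm{Fix}(T)=\mathbb D\times\{0\}$, so $u$ is the fixed point of $P_\Omega f$. If $G(b)=O(b^\nu)$ as $b\to0$, then (A2$_\nu$) holds.*

*Proof.* By (3.2) and the intermediate value theorem, the equation $s=b+\psi(R_bp,b)$ has a solution $b\in[0,s]$, and then $s\le3G(b)$. Put $(q,t)=(R_bp,s-b)$. This $b$ attains the maximum defining $g(q,t)$. Hence, for $(q',t')\in C$,

$$g(q',t')-g(q,t)\ge b(t'-t)+\Phi(q',b)-\Phi(q,b)\ge(s-t)(t'-t)+\langle p-q,q'-q\rangle.$$

Lemma 1.3 gives $T(p,s)=(q,t)$, which also determines $b$ uniquely.

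Since $b=0$ exactly when $s=0$, we have $\mathrm{Fix}(T)=\mathbb D\times\{0\}$. The values of $I-S$ are orthogonal to this disc, so $\Omega=\mathrm{Fix}(T)$. Finally, for $x=(p,s)$ we have $b\le\|x-Tx\|$, and therefore $\mathrm{dist}(x,\mathrm{Fix}(T))=s\le3G(\|x-Tx\|)$. □

**Proposition 3.2.** *We have $\sup_{0<\alpha<1}\|z_{\alpha,\beta}-u\|\to0$ as $\beta\to0$.*

*Proof.* Write $z_{\alpha,\beta}=(p,t)$. In (1.5), $T$ is evaluated at a point $(p,s)$ with $t\le s\le t+\beta$. Let $b$ be given by (3.4).

For either algorithm, the last coordinate of (1.5) gives $t\le t+\beta-(1-\beta)b$. Thus $b\le\beta/(1-\beta)$, and $t\le3G(\beta/(1-\beta))\to0$.

The first two coordinates give $p=\alpha u_0+(1-\alpha)Vp$, where $V$ is $\beta I+(1-\beta)R_b$ or $R_b$. If $b$ lies in no cell, then $p=u_0$. If $b\in I_j$, then $V$ is nonexpansive and fixes $P_ju_0$, so

$$|p-P_ju_0|\le|u_0-P_ju_0|\le\sigma_j.$$

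Hence $|p-u_0|\le2\sigma_j$. The bound on $b$ forces $j\to\infty$ as $\beta\to0$, uniformly in $\alpha$. □

We turn to the iterates $x_n=(p_n,t_n)$. At step $n$, the mapping $T$ is evaluated at a point $(p_n,s_n)$. Let $b_n$ be the corresponding number in (3.4). With $\theta_n$ as in Section 2,

$$p_{n+1}=\alpha_nu_0+(1-\alpha_n)\big[(1-\theta_n)p_n+\theta_nR_{b_n}p_n\big].\tag{3.5}$$

Call $a>0$ *neutral* if $\kappa_j'(a)=0$ for every $j$. In that case $\psi(p,a)=G(a)$ for all $p$. Put $\delta_n=n^{-(1+\gamma)/2}$.

**Proposition 3.3.** *Suppose that $2\xi>1+\gamma$. Then $t_n\to0$, and there is $n_0$ such that, for all $n\ge n_0$ and all neutral $a$,*

$$a\ge\mu_n+8\delta_n\ \Longrightarrow\ b_n\le a,\qquad a\le\mu_n-8\delta_n\ \Longrightarrow\ b_n\ge a.$$

*Proof.* For both algorithms, $t_{n+1}\le t_n+\beta_n-(1-\beta_n)b_n$. Fix $\epsilon>0$. If $t_n\ge\epsilon$, then $3G(b_n)\ge\epsilon$, so for large $n$ the height decreases by at least a fixed positive amount. Otherwise $t_{n+1}\le\epsilon+\beta_n$. It follows that $\limsup t_n\le\epsilon$, and so $t_n\to0$.

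For large $n$ we therefore have $Sx_n=(p_n,t_n+1)$. Then $s_n=t_n$ for (1.3), and $s_n=t_n+\beta_n$ for (1.4). Since $\Delta\beta_n=O(\alpha_n)$, both algorithms give

$$s_{n+1}=s_n+\theta_n(\mu_n-b_n)+O(\alpha_n).\tag{3.6}$$

Let $m=\lceil1/\delta_n\rceil$, so that $m=o(n)$. For all large $n$ and $n-m\le i\le n$, we have $\theta_i\ge1/2$, and $|\mu_i-\mu_n|\le\delta_n$ by (2.1). The error in (3.6) at step $i$ is at most $\delta_n/2$ in absolute value, because $2\xi>1+\gamma$. None of this depends on $a$.

For neutral $a$, put

$$D_i=s_i-a-G(a)=(b_i-a)+\big[\psi(R_{b_i}p_i,b_i)-\psi(R_{b_i}p_i,a)\big].$$

By (3.2), $b_i-a$ lies between $0$ and $D_i$. Hence so does $D_i-\theta_i(b_i-a)$.

If $a\ge\mu_n+8\delta_n$, then (3.6) yields

$$D_{i+1}\le\max\{D_i,0\}-3\delta_n,\qquad n-m\le i<n.$$

If $D_n$ were positive, backward induction would give $s_{n-m}-s_n\ge3m\delta_n\ge3$. This is impossible, since all heights lie in $[0,2]$. So $D_n\le0$, and $b_n\le a$.

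If $a\le\mu_n-8\delta_n$, we get $D_{i+1}\ge\min\{D_i,0\}+3\delta_n$, and the same argument gives $b_n\ge a$. □

Enlarge $n_0$ so that $\theta_n\ge1/2$ for $n\geq n_0$. To each cell we associate two blocks of consecutive indices,

$$B_j=\{n:c_j-7h_j<\mu_n\le c_j\},\qquad B_j'=\{n:c_j-4h_j\le\mu_n\le c_j-3h_j\}.$$

Put $m_j=\#B_j'$ and $\omega_j=\sum_{n\in B_j}\alpha_n$. We call $j$ *good* if

$$m_jk_j\ge5,\qquad\omega_j\le\tfrac12,\qquad n\ge n_0\ \text{ and }\ 8\delta_n\le h_{j+1}\quad\forall n\in B_j.$$

For good $j$, let $p_j^-$ and $p_j^+$ be the values of $p_n$ at $n=\min B_j$ and $n=1+\max B_j$. Put $r_j=|P_jp_j^-|$.

**Proposition 3.4.** *Suppose that $2\xi>1+\gamma$ and that $j$ is good. Then*

$$|p_j^+-P_jp_j^-|\le k_j+4\omega_j.\tag{3.7}$$

*If $j+1$ is also good and $c_{j+1}=c_j-7h_j$, then*

$$r_{j+1}\le r_j\cos(\sigma_j+\sigma_{j+1})+k_j+4\omega_j.\tag{3.8}$$

*Proof.* The interval $[c_j-7h_j-h_{j+1},\,c_j+h_j]$ has neutral endpoints, and every $\kappa_i$ with $i\ne j$ vanishes on it. By Proposition 3.3, it contains $b_n$ for all $n\in B_j$. For these $n$, (3.5) gives

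$$|P_jp_{n+1}-P_jp_n|\le2\alpha_n,$$

$$d_j(p_{n+1})\le d_j(p_n)-\tfrac12\min\{\kappa_j(b_n),d_j(p_n)\}+2\alpha_n.$$

Applying Proposition 3.3 to the neutral points $c_j-5h_j$ and $c_j-2h_j$, we also get $\kappa_j(b_n)=k_j$ for $n\in B_j'$.

If $d_j(p_n)\ge k_j$ for every $n\in B_j'$, summation would give $d_j(p_j^+)\le1-m_jk_j/2+2\omega_j<0$. So $d_j(p_n)<k_j$ for some $n\in B_j'$, and consequently $d_j(p_j^+)\le k_j+2\omega_j$. Together with $|P_jp_j^+-P_jp_j^-|\le2\omega_j$, this proves (3.7).

For adjacent cells, $p_{j+1}^-=p_j^+$. The angle between $L_j$ and $L_{j+1}$ is $\sigma_j+\sigma_{j+1}$, so (3.8) follows from (3.7). □

We record how to check that indices are good. Suppose that $j\to\infty$ through a set on which

$$h_j\asymp h_{j+1}\asymp c_j^{\zeta},\qquad\text{with fixed }\ 1<\zeta<\frac{1+\gamma}{2\gamma}.\tag{3.9}$$

By (2.1), uniformly for $n\in B_j$, we have $n\sim c_j^{-1/\gamma}$ and $|\Delta\mu_n|\asymp c_j^{1+1/\gamma}=o(h_j)$. Therefore

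$$\delta_n=o(h_{j+1}),\qquad m_j\asymp c_j^{\zeta-1-1/\gamma},\qquad\omega_j\asymp c_j^{\zeta-1-(1-\xi)/\gamma}.\tag{3.10}$$

**Theorem 3.5.** *Let $0\le\nu\le1$. There is a single mapping $T$ of the form (3.3), satisfying (A2$_\nu$) if $\nu>0$, with the following property. For all exponents in (1.6) with*

$$2\xi>1+(1+\nu)\gamma,$$

*we have $z_n\to u$, while both $0$ and $u$ are cluster points of $(x_n)$.*

*Proof.* Let $(\zeta_l)_{l\ge2}$ run through the rational numbers greater than $1$, taking each value infinitely often. Choose $v_l>0$ inductively, so small that

$$v_l\le e^{-l},\qquad7(l^3+1)v_l^{\zeta_l}\le v_l/2,\qquad v_{l+1}\le v_l^{\zeta_l}.$$

The $l$th group consists of $l^3+1$ adjacent cells, the first having right endpoint $v_l$. In this group we take

$$h_j=v_l^{\zeta_l},\qquad k_j=l^{-5}v_l^{\zeta_l+\nu},\qquad\sigma_j=1/l.$$

The group lies in $[v_l/2,v_l]$, we have $v_{l+1}<v_l/16$, and $(h_j)$ is nonincreasing. The group contributes $(l^3+1)l^{-5}v_l^\nu$ to $\sum k_j/h_j$, so this series converges. Only groups with $v_l\le2b$ meet $[0,b]$. Hence $G(b)\le b+Kb^\nu$, which gives (A2$_\nu$) when $\nu>0$. Proposition 3.2 gives $z_n\to u$.

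Now fix exponents as in the statement. We can choose a rational $\zeta$ with

$$1+\frac{1-\xi}\gamma<\zeta<\frac{1+\gamma-\nu\gamma}{2\gamma}.$$

Let $l\to\infty$ with $\zeta_l=\zeta$. The first $l^3$ cells of the group satisfy (3.9). By (3.10) and $v_l\le e^{-l}$, uniformly over these cells,

$$m_jk_j\asymp l^{-5}v_l^{2\zeta+\nu-1-1/\gamma}\to\infty,\qquad l^3(k_j+\omega_j)\to0.$$

So their indices are good for large $l$. If $j$ is the last of them, Proposition 3.4 gives

$$|p_j^+|\le\big(\cos(2/l)\big)^{l^3-1}+o(1)\to0.$$

Since $t_n\to0$, the origin is a cluster point of $(x_n)$.

Next consider the indices $n$ with $v_l/8\le\mu_n\le v_l/4$. For these, $\delta_n=o(v_l)$. All the $\kappa_j$ vanish on $[v_l/16,v_l/2]$, so Proposition 3.3 gives $R_{b_n}=I$ for large $l$. Thus

$$p_{n+1}-u_0=(1-\alpha_n)(p_n-u_0).$$

The sum of $\alpha_n$ over these consecutive indices is $\asymp v_l^{-(1-\xi)/\gamma}$, which tends to infinity. Hence $u$ is also a cluster point. □

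**Theorem 3.6.** *Let $0<\nu\le1$, and fix exponents in (1.6) with*

$$3\xi>2+(1+\nu)\gamma.$$

*There is a mapping $T$ of the form (3.3), satisfying (A2$_\nu$), such that $z_n\to u$ but $x_n\to0$ from every starting point.*

*Proof.* The assumption implies $2\xi>1+\gamma$. It also allows us to choose $\eta$ with

$$0<\frac{3\gamma}{1-(1+\nu)\gamma}<\eta<\frac\gamma{1-\xi}.$$

Take

$$c_j=j^{-\eta},\qquad h_j=\frac{c_j-c_{j+1}}7,\qquad k_j=h_j\,j^{-1-\nu\eta},\qquad\sigma_j=\frac1{\log(j+7)}.$$

The cells are adjacent, $(h_j)$ decreases, and $\sum k_j/h_j<\infty$. For $b\in I_j$,

$$G(b)\le b+7M\sum_{i\ge j}i^{-1-\nu\eta}=O(b^\nu).$$

So (A2$_\nu$) holds, and $z_n\to u$ by Proposition 3.2.

Since $\eta>2\gamma/(1-\gamma)$, condition (3.9) holds with $\zeta=1+1/\eta$. By (3.10),

$$m_jk_j\asymp j^{\eta(1-(1+\nu)\gamma)/\gamma-3}\to\infty,\qquad\omega_j\asymp j^{\eta(1-\xi)/\gamma-1}\to0.$$

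Thus all large $j$ are good. In (3.8), the error $k_j+4\omega_j$ is bounded by a constant times a negative power of $j$, whereas $1-\cos(\sigma_j+\sigma_{j+1})\asymp(\log j)^{-2}$. Lemma 1.4 gives $r_j\to0$, and (3.7) gives $p_{j+1}^-=p_j^+\to0$.

By (3.5), $|p_n|\le|p_j^-|+\omega_j$ for $n\in B_j$. The blocks cover all large $n$, so $p_n\to0$. Since $t_n\to0$, we conclude that $x_n\to0$. □

**Corollary 3.7.** *Fix exponents as in (1.6) and either algorithm. Consider all data $H,C,T,S,f$ for which $(z_n)$ converges strongly.*

(i) *The iterates always converge strongly to $\lim z_n$ if and only if $2\xi\le1+\gamma$.*

(ii) *Their Cesàro means always converge strongly to $\lim z_n$ if and only if $3\xi\le2+\gamma$.*

(iii) *The iterates can converge strongly to a point other than $\lim z_n$ if and only if $3\xi>2+\gamma$.*

*Proof.* For (i), use Theorem 2.4(1) and Theorem 3.5 with $\nu=0$. For (ii) and (iii), use Theorem 2.4(2) and Theorem 3.6 with sufficiently small $\nu>0$. □

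*Remark 3.8.* Under (A2$_\nu$) and (A3), Theorems 3.5 and 3.6 show that the two thresholds in Theorem 2.5 cannot be raised. For this smaller class of data, we have not decided what happens on the two boundary lines.

*Example 3.9.* Apply Theorem 3.6 with $\nu=1$, $\xi=4/5$, and $\gamma=1/10$. The resulting mapping $T$ satisfies a linear error bound. On this one problem, Theorems 3.6 and 2.4 give

$$\begin{aligned}(\alpha_n,\beta_n)&=(n^{-4/5},n^{-1/10})&&\Longrightarrow\quad x_n\to(0,0,0),\\(\alpha_n,\beta_n)&=(n^{-2/5},n^{-1/20})&&\Longrightarrow\quad x_n\to(1,0,0).\end{aligned}$$

Both choices satisfy every hypothesis of [2, Proposition 2.6]. Both also satisfy $\alpha_n=\beta_n^8$; in fact, the first sequence of pairs is a subsequence of the second. In the first case the algorithm converges to the origin even if it starts at the fixed point $u$ of $P_\Omega f$.

Thus the conclusion of [2, Proposition 2.6] cannot be strengthened to convergence, even when the whole net of regularized solutions converges. When the iterates do converge, the data and the curve traced by $(\alpha_n,\beta_n)$ need not determine their limit: it can depend on the speed at which that curve is traversed.
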